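# The Complexity of Global Mean-Variance Optimization in Birth-Death Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global optimization of the steady-state mean and variance in a Markov decision process (MDP) reduces to a search over one number, the pseudo mean. The known bounds on this search are exponential. We determine its cost for birth-death MDPs, the basic model of controlled queues. On inputs of length $N$, the domain-shrinking algorithm of Xia and Ma finds a global optimum in time $N^{O(\log N)}$. Under the Exponential Time Hypothesis (ETH), no algorithm runs in time $N^{o(\log N)}$, even for a queue with a constant arrival probability and two service options per state. The problem is then neither in P nor NP-hard. Unconditionally, such a queue with $S$ states can have $S^{\Omega(\log S)}$ local optima. We also obtain a dichotomy under ETH: on a class of transition graphs closed under subgraphs, the problem is solvable in polynomial time if and only if the class omits some path. Quasi-polynomial time still suffices on trees, whereas adding a second phase to a birth-death MDP makes the problem NP-complete.

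## 1 Introduction

The criterion of Markowitz (1952) trades the mean of a reward against its variance. In a Markov decision process (MDP), the variance depends on the policy through the mean as well, so the Bellman equation does not apply to it. A basic question is how much computation this costs, especially in the simple models that appear most often in applications.

The steady-state version of the problem was studied through mathematical programming by Filar et al. (1989), Chung (1994), Huang and Kallenberg (1994), and Sobel (1994). Xia (2016, 2020) introduced the pseudo variance and obtained algorithms for local optima. The closest work to ours is by Xia and Ma (2023). They minimize a piecewise quadratic function of a scalar pseudo mean, each value of which is given by a standard MDP. Their algorithm reaches a global optimum within $2A^S+1$ iterations, where $S$ and $A$ count states and actions, and it is far faster in their experiments. We know of no earlier subexponential bound, even for the controlled single-server queue of Crabill (1972).

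A second line of work concerns computational complexity. Mannor and Tsitsiklis (2011) proved NP-hardness for the variance of accumulated rewards, which is a different criterion. Brázdil et al. (2013) placed long-run variance problems in NP and gave approximation algorithms. Quadratic programming with one negative eigenvalue is NP-hard (Pardalos and Vavasis, 1991), but that result concerns general polytopes. None of these works settles the case of a queue.

Parametric shortest paths provide a useful comparison. Their value functions have $n^{\Theta(\log n)}$ pieces in the worst case (Gusfield, 1980; Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). This gives quasi-polynomial algorithms for risk-averse routing (Nikolova et al., 2006). The lower bounds need wide graphs: on series-parallel graphs the number of pieces is linear (Correa et al., 2017).

In this paper, we show that mean-variance optimization has complexity $N^{\Theta(\log N)}$, under ETH, when the transition graph is a single path. The upper bound is attained by the algorithm of Xia and Ma (Theorem 1). Its proof rests on the fact that a comparison of two actions can be evaluated from the middle of the chain. The lower bound (Theorem 2) rests on an identity by which four copies of a queue, joined in series, produce arbitrarily many times as many optimal means. We then classify the subgraph-closed transition structures that admit polynomial algorithms (Theorem 3), and show that two phases suffice for NP-completeness (Theorem 4).

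Three general ideas are borrowed. Counting pieces by halving goes back to Gusfield (1980). Multiplying their number with a constant number of recursive copies goes back to Carstensen (1983). Encoding a number problem in two slightly different copies of a parametric construction appears in Disser and Skutella (2019).

Section 2 states the problem and recalls the algorithm. Section 3 contains the results and their proofs. Section 4 works through the smallest instance of our construction, and Section 5 lists the remaining questions.

## 2 Problem Formulation

An MDP has states $1,\dots,S$, a set of $A$ actions, transition probabilities $p(j|i,a)$, and rewards $r(i,a)\in[\underline r,\overline r]$. Let $\mathcal D$ be the set of stationary deterministic policies. Every $d\in\mathcal D$ is assumed to induce a unichain transition matrix $P^d$, with stationary distribution $\pi^d$. Fix any rational $\beta>0$ and put
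$$\mu^d=\sum_i\pi^d(i)r(i,d(i)),\qquad \sigma^d=\sum_i\pi^d(i)\big(r(i,d(i))-\mu^d\big)^2,\qquad \eta^d=\beta\sigma^d-\mu^d .$$
The *mean-variance optimization* problem is
$$\eta^*=\min_{d\in\mathcal D}\eta^d. \tag{P0}$$
The data are rational numbers written in binary, of total length $N$. The decision version asks whether $\eta^*$ is at most a given rational. It is in NP, with $d$ as the certificate.

For a *pseudo mean* $y\in\mathbb R$, let $\mathcal M(y)$ be the standard MDP with cost $\beta(r-y)^2-r$. Its average cost under $d$ is
$$\tilde\eta^d(y)=\eta^d+\beta(y-\mu^d)^2. \tag{1}$$
Hence $\eta^*=\min_y\tilde\eta^*(y)$, where $\tilde\eta^*=\min_d\tilde\eta^d$. The function $g^d(y)=\tilde\eta^d(y)-\beta y^2$ is affine in $y$. It is the long-run average of
$$c_y(i,a)=\beta r(i,a)^2-r(i,a)-2\beta r(i,a)y .$$
Let $K$ be the number of pieces of the concave function $\min_d g^d$. Its $K-1$ breakpoints are the *critical points*. Call a set of policies *sufficient* if it contains an optimal policy of $\mathcal M(y)$ for every $y$. Then $K$ is the least size of a sufficient set.

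**Algorithm 1** (Xia and Ma, 2023). Start from $\mathbb Y=[\underline r,\overline r]$ and repeat the following steps until $\mathbb Y$ is empty.

1. Let $y$ be the midpoint of the highest maximal interval of $\mathbb Y$.
2. Compute an optimal policy $d$ of $\mathcal M(y)$.
3. Delete from $\mathbb Y$ the closed interval with center $y$ and endpoint $\mu^d$.

Return the computed policy with the least $\eta^d$.

By (1), no policy whose mean lies in the deleted interval is better than $d$. The output therefore solves (P0).

The *transition graph* is the undirected graph joining $i\ne j$ whenever $p(j|i,a)>0$ for some $a$. It is connected, by the unichain assumption. We use three classes of models.

- A *birth-death MDP* has $p(j|i,a)=0$ for $|i-j|>1$.
- A *controlled queue* is a birth-death MDP whose arrival probability $p(i+1|i,a)$ is one positive constant for all $i<S$ and all $a$.
- A *two-phase MDP* has levels of two states each, and moves only within a level or to an adjacent level.

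ETH states that for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. We use it only through Subset Sum: given nonnegative integers $u_0,u_1,\dots,u_n$, does a subset of $u_1,\dots,u_n$ sum to $u_0$? This problem is NP-complete. Under ETH it has no $2^{o(n)}$-time algorithm, even for integers of $O(n)$ bits. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the textbook reduction from 3-SAT.

## 3 Main Results

We first sharpen the iteration count of Xia and Ma, replacing the number of policies by the number of pieces.

**Lemma 1** (Iterations). *Algorithm 1 stops within $4K-1$ iterations and runs in time polynomial in $N$ and $K$.*

*Proof.* Suppose an iteration finds $\mu^d\in\mathbb Y$. Either $y$ is a critical point, or $\mu^d$ is the mean belonging to one of the $K$ pieces. Both $y$ and $\mu^d$ are deleted, so there are at most $2K-1$ such iterations. Each increases the number of maximal intervals by at most one.

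If $\mu^d\notin\mathbb Y$, the whole interval with midpoint $y$ is deleted and no other interval is split. This can happen at most $2K$ times.

Each $\mathcal M(y)$ is solved by linear programming. In each iteration, a common denominator of the interval endpoints grows by at most twice the denominator of $\mu^d$, as a factor. So all numbers have length polynomial in $N$ and $K$. ∎

When bounding $K$, we may assume that
$$p(j|i,a)>0\quad\text{for all adjacent } i,j \text{ and all } a. \tag{2}$$
To see this, mix $p$ with weight $\varepsilon$ of the simple random walk on the transition graph. The graph is unchanged, and each $\pi^d$ is continuous at $\varepsilon=0$ because $P^d$ is unichain. Along some sequence $\varepsilon\to0$, one fixed set of policies is a smallest sufficient set. That set is also sufficient in the limit.

On a tree, the optimality equation becomes a recursion for differences of relative values. This device is classical for queues (see George and Harrison, 2001). We need a slightly larger class of recursions. A *formula* in $\theta\in\mathbb R^k$ is a rooted tree in which each node $v$ computes
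$$W_v(\theta)=\epsilon_v\min_a\Big\{\ell_{v,a}(\theta)+\sum_{u\text{ child of }v}\rho_{v,a,u}W_u(\theta)\Big\}. \tag{3}$$
The minimum has at most $A$ terms, $\epsilon_v=\pm1$, and the $\ell_{v,a}$ are affine. Each $\rho_{v,a,u}$ is nonzero, with a sign that does not depend on $a$. The *output* is the value at the root. A formula is *positive* if all $\epsilon_v$ and $\rho_{v,a,u}$ are positive.

**Lemma 2** (Moving the root). *Given a formula and any of its nodes, there is a formula on the same tree, rooted at that node, whose output has the same sign as the original output at every $\theta$. If the first formula is positive, so is the second.*

*Proof.* It suffices to move the root from $v$ to a child $u$. Write $W_v=\epsilon_v\min_a\{B_a+\epsilon|\rho_a|W_u\}$, where $\epsilon=\pm1$ and $B_a$ collects the other summands. Dividing each term by a positive number does not change the sign of a minimum. So $W_v$ has the sign of
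$$\epsilon_v(W_v'+\epsilon W_u),\qquad\text{where } W_v'=\min_a B_a/|\rho_a| .$$
Here $W_v'$ is a node of the form (3) whose children are the other children of $v$. Write $W_u=\epsilon_u\min_b B'_b$. Then
$$\epsilon_v(W_v'+\epsilon W_u)=\epsilon_v\epsilon\epsilon_u\min_b\{B'_b+\epsilon\epsilon_uW'_v\},$$
which is a node of the form (3) at $u$, with $v$ as an additional child. ∎

A *piece* of a continuous piecewise affine map is an affine map that agrees with it on a nonempty open set. Let $J=\lfloor\log_2S\rfloor+1$.

**Lemma 3** (Counting pieces). *The output of a formula in $\theta\in\mathbb R^2$ with $S$ nodes has at most $(SA^3)^{J(J+1)}$ pieces. For a positive formula on a path rooted at one end, it has at most $(S^2A^5)^J$ pieces.*

*Proof.* Consider maps on $\mathbb R^k$ whose coordinates are outputs of formulas having at most $n$ nodes each and at most $S$ nodes in total. Let $F_k(n)$ be the largest number of pieces of such a map. We have $F_0(n)=1$, and $F_k(n)=1$ for $n<1$. We claim that
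$$F_k(n)\le SA^3\,F_k(n/2)\,F_{k-1}(n). \tag{4}$$

Fix such a map. Call the difference of two terms at one node a *comparison*. There are at most $S\binom A2$ comparisons. After we discard children with coefficient zero, each comparison is the output of a formula with at most $n$ nodes.

Use Lemma 2 to root this formula at a centroid, so that each subtree below the root has at most $n/2$ nodes. The new output $f$ has the sign of the comparison, and it has at most $AF_k(n/2)$ pieces $L_j$. Take the hyperplanes $L_j=0$ for the nonconstant pieces. On an open cell of their arrangement, every $L_j$ has constant sign. Within the cell, each of the sets $\{f>0\}$, $\{f=0\}$, $\{f<0\}$ is thus a finite union of closed sets $\{f=L_j\}$. Since the cell is connected, $f$ has constant sign on it.

Collect these hyperplanes over all comparisons. Their number $H$ satisfies $2H\le SA^3F_k(n/2)$. On each open cell of the joint arrangement all comparisons have constant sign, so the map is affine there. If $H=0$, there is one piece.

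Otherwise, translate each hyperplane slightly to both sides. Every cell has a facet, so it meets one of these $2H$ translates. Two distinct affine maps agree on at most one hyperplane. We can therefore choose the translates so that distinct pieces have distinct restrictions to each of them. On a translate, the map is given by formulas in $k-1$ parameters. Thus there are at most $2HF_{k-1}(n)$ pieces, which proves (4).

Iterating (4) gives
$$F_1(S)\le(SA^3)^J,\qquad F_2(S)\le\big(SA^3F_1(S)\big)^J .$$
This is the first assertion.

Now allow only positive formulas on paths rooted at one end. Each comparison is, up to sign, again such a formula. After the root is moved, the subtrees below it are also such formulas. So (4) holds within this class. Every node is now concave, so every comparison is concave or convex. On a line, its sign is locally constant except at two points at most. Hence $F_1(S)\le2S\binom A2+1\le SA^2$, and the second assertion follows. ∎

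**Theorem 1.** *Every birth-death MDP satisfies $K\le(S^2A^5)^J$, and Algorithm 1 solves it in time $N^{O(\log N)}$. If the transition graph is any tree, then $K\le(SA^3)^{J(J+1)}$ and the time is $N^{O(\log^2N)}$.*

*Proof.* Assume (2), root the tree at state 1, and let $\hat v$ denote the parent of $v$. For $\theta=(y,g)$ define
$$W_v=\min_a\frac{c_y(v,a)-g+\sum_{u\text{ child of }v}p(u|v,a)W_u}{p(\hat v|v,a)},$$
with denominator 1 at the root. This is a positive formula. Let $W_v^d$ be the affine function obtained by using the actions of $d$ in place of the minima. By positivity, $W_1=\min_dW_1^d$.

Define $h(1)=0$ and $h(v)=h(\hat v)+W_v^d$. Under $d$, the vector $c_y-g+P^dh-h$ equals $W_1^d$ at the root and zero elsewhere. Averaging with $\pi^d$ gives
$$g^d(y)-g=\pi^d(1)\,W_1^d(y,g).$$
Choose one policy for each piece of $W_1$. At $g=\min_dg^d(y)$ we have $W_1=0$. Some chosen policy then has $W_1^d=0$, and so is optimal for $\mathcal M(y)$. The chosen set is therefore sufficient. Now apply Lemmas 3 and 1. ∎

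**Remark 1.** The bound on $K$ used only that $c_y$ is affine in $y$. It therefore also bounds the number of vertices on the tradeoff curve between any two long-run averages, such as delay and energy.

We turn to lower bounds. A *program* with input $y$ is a list of lines $j=1,\dots,S$, each of one of two kinds:
$$\text{square: } v_j=(y-z_j)^2+\sum_{i<j}\alpha_{ji}v_i,\qquad\text{gate: } v_j=\min_{a=1,2}\Big\{c_j^a+\sum_{i<j}\alpha^a_{ji}v_i\Big\}.$$
The data are rational and all $\alpha$'s are nonnegative. Each branch of a gate has some positive $\alpha$, and the last line is a gate. For a square we write $\alpha^a_{ji}=\alpha_{ji}$. Line $j$ *reads* line $i$ if some $\alpha^a_{ji}>0$. In a *chain*, every line after the first reads exactly its predecessor.

A choice $d$ of branches turns $v_S$ into a quadratic
$$Q^d(y)=\kappa^d\big[(y-z^d)^2+e^d\big],\qquad\kappa^d>0,$$
and $v_S=\min_dQ^d$. The coefficients of $Q^d$ are sums of products of the data along paths through the program. Hence $\kappa^d,z^d,e^d$ have bit length polynomial in the length of the program.

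**Lemma 4** (Realization). *Given a program and a rational $\varepsilon>0$, one can construct in polynomial time a rational $\lambda$ and a unichain MDP, with $S$ states and two actions, such that*
$$|\mu^d-z^d|\le\varepsilon,\qquad|\eta^d-\lambda-\beta e^d|\le\varepsilon\qquad\text{for all }d .$$
*From state $j$, the MDP moves only to $j$, to $j+1$, and to the lines read by $j$. For a chain, the MDP is a controlled queue.*

*Proof.* Below, $P$ denotes various polynomials in the length of the program. They do not depend on $d$ or on the integer $R\ge2^P$, which is chosen last. Put $\lambda=\beta R$.

First we shift the variables. Define
$$\zeta_j=R+z_j/\beta+\sum_i\alpha_{ji}\zeta_i\ \text{ for a square},\qquad \zeta_j=\tfrac12\min_a\sum_i\alpha^a_{ji}\zeta_i\ \text{ for a gate } j<S,$$
and $\zeta_S=0$. Then $2^{-P}R\le\zeta_j\le2^PR$ for $j<S$. Replacing $v_j$ by $v_j-\zeta_j$ changes neither the $\alpha$'s nor the output. The free term of a square becomes $(y-z_j)^2-z_j/\beta-R$. That of a gate becomes
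$$\bar c^a_j=c^a_j+\sum_i\alpha^a_{ji}\zeta_i-\zeta_j\in[1,2^PR].$$

Next we choose the rewards. For a square, let $t_j=1$ and $r(j,a)=z_j$. For a gate, let $t_j=R^{-4}$ and $r(j,a)=\lceil R^2(\bar c_j^a)^{1/2}\rceil$. In both cases, each coefficient of the polynomial
$$C_j^a(y)=t_j\big[(y-r(j,a))^2-r(j,a)/\beta-R\big]$$
is within $2^P/R$ of the corresponding coefficient of the new free term.

For the transitions, put $b_j=1/t_j$ if the program is a chain, and $b_j=R^{-2j}$ otherwise. Set
$$p(j+1|j,a)=\frac{\nu}{b_jt_j}\quad(j<S),\qquad p(i|j,a)=\frac{\nu\,\alpha^a_{ji}}{b_it_j}\quad(i<j).$$
Here $\nu>0$ is small enough that each row sums to at most one. The remaining probability goes to a self-loop. State $S$ is reachable from every state, so the MDP is unichain and $\pi^d(S)>0$. For a chain, the arrival probability is the constant $\nu$.

Fix $d$ and omit the actions from the notation. Define
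$$\hat v_j=C_j+\sum_{i<j}\alpha_{ji}\sum_{l=i}^{j-1}\frac{b_l}{b_i}\hat v_l,\qquad h(j)=\sum_{l=j}^{S-1}b_l\hat v_l. \tag{5}$$
Substitution gives $(P^dh-h)(j)=(\nu/t_j)\big(\hat v_S\mathbf 1_{j=S}-C_j\big)$. Averaging with $\pi^d$, we obtain
$$\tilde\eta^d(y)-\lambda=\frac{\beta\,\pi^d(S)}{t_S}\,\hat v_S(y). \tag{6}$$

Recursion (5) differs from the shifted program in its free terms and in the terms with $l>i$. The latter are absent for a chain and otherwise carry a factor at most $R^{-2}$. All coefficients of the $\hat v_l$ are at most $2^PR$ in absolute value, and the recursion amplifies errors by at most $2^P$. So the coefficients of $\hat v_S$ and $Q^d$ differ by at most $2^P/R$.

By (1) and (6), dividing $\hat v_S$ by its leading coefficient gives $(y-\mu^d)^2+(\eta^d-\lambda)/\beta$. Since $\kappa^d\ge2^{-P}$, both errors in the lemma are at most $2^P/R$. It remains to take $R\ge2^P/\varepsilon$. ∎

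We now view a chain as a sequence of instructions acting on one register $w$. An instruction either adds $(y-z)^2$ or applies an increasing concave piecewise affine function. A function $\phi$ with $m\ge2$ pieces costs $m-1$ gates. Indeed, let its last breakpoint be $b$, with slopes $\rho'>\rho''$, and let $\psi$ be the minimum of all its pieces except the last. Then
$$\phi=\min\big\{\psi,\ \phi(b)+(\rho''/\rho')(\psi-\phi(b))\big\}.$$

The next lemma is the core of the construction. Using only four squares, it adds the squared distance to a set of any size. Let $\Xi\subset[0,\frac12]$ have $m\ge2$ points, any two at least $s$ apart. Define
$$\phi_1(w)=\min_{\xi\in\Xi}\Big\{\frac w{1+\xi}+\xi-4\Big\},\qquad \phi_2(w)=\min_{\xi\in\Xi}(1+\xi)\Big(\frac w{1-\xi}-2\Big),$$
$$\phi_3(w)=\min_{\xi\in\Xi}(1-\xi)(w-\xi-4),$$
and
$$H(x,w)=\tfrac14\Big[\phi_3\Big(\phi_2\big(\phi_1(4w+(x+1)^2)+(x-2)^2\big)+(x+2)^2\Big)+(x-1)^2\Big]. \tag{7}$$
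Write $a\simeq_\tau b$ when $\min\{a,\tau\}=\min\{b,\tau\}$.

**Lemma 5** (One digit). *Let $\tau=s^2/100$. For all real $x$ and all $w\ge-\tau$,*
$$H(x,w)\simeq_\tau w+\operatorname{dist}(x,\Xi)^2 .$$
*If $|x|\le5$ and $|w|\le\tau$, the register stays in $[-23,328]$ throughout the evaluation of (7).*

*Proof.* Let $\phi_{i,\xi}$ be the term of $\phi_i$ indexed by $\xi$. Expansion verifies, for all real $x$ and $\Delta$, that
$$\begin{aligned}
\phi_{1,\xi}\big((x+1)^2+\Delta\big)+(x-2)^2&=(x-1)^2+\frac{\Delta+(x-\xi)^2}{1+\xi},\\
\phi_{2,\xi}\big((x-1)^2+\Delta\big)+(x+2)^2&=2x+3+\frac{(1+\xi)\Delta+2(x-\xi)^2}{1-\xi},\\
\phi_{3,\xi}\big(2x+3+\Delta\big)+(x-1)^2&=(1-\xi)\Delta+(x-\xi)^2 .
\end{aligned}$$
All slopes are positive. So $H(x,w)$ is the minimum over $\xi_1,\xi_2,\xi_3\in\Xi$ of
$$\gamma w+\tfrac14\big[\gamma(x-\xi_1)^2+\gamma'(x-\xi_2)^2+(x-\xi_3)^2\big], \tag{8}$$
where
$$\gamma=\frac{(1+\xi_2)(1-\xi_3)}{(1+\xi_1)(1-\xi_2)}\in[\tfrac13,3],\qquad\gamma'=\frac{2(1-\xi_3)}{1-\xi_2}\ge1 .$$
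If all three indices equal $\xi$, then $\gamma=1$, $\gamma'=2$, and (8) is $w+(x-\xi)^2$. Otherwise $\sum_i(x-\xi_i)^2\ge s^2/2$, and (8) is at least $s^2/24-3\tau\ge\tau$. This proves the first assertion.

For the second, the register after the four additions lies successively in $[-1,37]$, $[-5,83]$, $[-18,296]$ and $[-23,328]$. The same intervals contain its values just before these additions. ∎

In Lemma 5, both $w$ and the square have coefficient one, whichever point of $\Xi$ is selected. This allows the construction to be substituted into itself. We say that a sequence of instructions $w\mapsto G(y,w)$ *encodes* a finite set $Z$ *at scale* $\delta$ if distinct points of $Z$ are at least $200\delta$ apart and
$$G(y,w)\simeq_{400\delta^2}w+\operatorname{dist}(y,Z)^2\qquad\text{for all } y \text{ and all } w\ge-400\delta^2. \tag{9}$$

**Lemma 6** (Many digits). *Let $\Xi_1,\dots,\Xi_k\subset[0,\frac12]$ each consist of $m\ge2$ rationals at least $s$ apart, and put $\delta_i=(s/200)^{i-1}$. The set*
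$$\delta_1\Xi_1+\dots+\delta_k\Xi_k$$
*has $m^k$ points and is encoded at scale $\delta_{k+1}$ by at most $4^k(m+1)$ lines. They can be constructed in time polynomial in $4^k$ and the length of the data.*

*Proof.* The instruction $w\mapsto w+y^2$ encodes $\{0\}$ at scale 1. Suppose $G$ encodes $Z$ at scale $\delta$, and let $\Xi$ be the next set. Form $G'$ from (7) by replacing each addition of $(x-t)^2$ with the call $w\mapsto G(y-t\delta,w)$, and multiplying the additive constants in the $\phi_i$ by $\delta^2$. We show that $G'$ encodes $Z'=Z+\delta\Xi$ at scale $s\delta/200$.

Measuring $y$ in units of $\delta$ and $w$ in units of $\delta^2$, we may assume $\delta=1$. Clearly $|Z'|=m|Z|$ and the points of $Z'$ are at least $s$ apart. The new tolerance in (9) is $\tau=s^2/100$. Since $G'$ is increasing in $w$, the case $w>\tau$ follows from the case $w=\tau$. So let $|w|\le\tau$.

Suppose first that $x=y-z$ satisfies $|x|\le5$ for some $z\in Z$. Then $z$ is the point of $Z$ nearest to each of the four arguments $y-t$. By the register bound in Lemma 5 and by (9), each call adds exactly $(x-t)^2$. Thus $G'(y,w)=H(x,w)$. Also $\operatorname{dist}(y,Z')=\operatorname{dist}(x,\Xi)$, so Lemma 5 gives the claim.

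Suppose instead that $\operatorname{dist}(y,Z)>5$. Then $\operatorname{dist}(y-t,Z)^2\ge9\ge t^2+5$ in each call. By (9),
$$G(y-t,b)\ge b+t^2+5\qquad\text{for } b\in[-23,328].$$
All instructions are increasing, so the register of $G'$ never falls below that of $H(0,w)$. After the fourth call it is larger by at least 5. Hence $G'(y,w)\ge H(0,w)+\frac54\ge\frac54-\tau>\tau$. We also have $w+\operatorname{dist}(y,Z')^2>\tau$, which completes the induction.

The line counts satisfy $n_0=1$ and $n_i\le4n_{i-1}+3(m-1)+2$. So $n_i+m\le4(n_{i-1}+m)$. Each center of a square has the form $\sum_i t_i\delta_i$ with $t_i\in\{\pm1,\pm2\}$. Each gate coefficient is a fixed rational expression in one $\delta_i$ and at most two points of $\Xi_i$. The bounds on size and time follow. ∎

Starting these instructions at $w=0$, and dropping the initial multiplications of zero by 4, gives a chain as defined before Lemma 4.

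**Theorem 2.** *The following hold for controlled queues with two actions.*

1. *For every large $S$, there is such a queue with $S$ states for which $\tilde\eta^*$ has $S^{\Omega(\log S)}$ local minima and Algorithm 1 takes $S^{\Omega(\log S)}$ iterations.*
2. *Under ETH, no algorithm solves the decision version of (P0) in time $N^{o(\log N)}$.*

*Proof.* Put $m=2^k$, $s=1/(4m)$, and $\Xi_i=\{2sj:0\le j<m\}$. Lemma 6 gives $G$ encoding a set $Z$ of $2^{k^2}$ points, any two at least $s\delta_k$ apart.

*Part 1.* Take the largest $k$ with $4^k(2^k+1)\le S$, so that $|Z|=S^{\Omega(\log S)}$. Pad the chain $G(y,0)$ to $S$ lines with identity gates. Its output is zero on $Z$ and positive elsewhere. Thus every $e^d\ge0$, and each $z\in Z$ has a policy $d_z$ with $z^{d_z}=z$ and $e^{d_z}=0$.

Apply Lemma 4. As $\varepsilon\to0$, the function $\tilde\eta^*-\lambda$ converges pointwise to $\beta\min_dQ^d/\kappa^d$. This limit is also zero on $Z$ and positive elsewhere. For small $\varepsilon$, each of the disjoint intervals $z\pm s\delta_k/3$ therefore contains an interior local minimum of $\tilde\eta^*$.

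Suppose an iteration of Algorithm 1 at $y$ finds $d$ and deletes $\mu^{d_z}$. By (1) and the optimality of $d$,
$$0\le(y-\mu^d)^2-(y-\mu^{d_z})^2\le(\eta^{d_z}-\eta^d)/\beta\le2\varepsilon/\beta .$$
So $\mu^{d_z}$ lies within $\sqrt{2\varepsilon/\beta}$ of an endpoint of the deleted interval. For small $\varepsilon$, this holds for at most two $z$. Every $\mu^{d_z}$ must be deleted, so at least $|Z|/2$ iterations occur.

*Part 2.* Take a Subset Sum instance with $O(n)$-bit integers. Add zero items so that $n=k^2$, and split the items into $k$ groups of $k$. List the subset sums of group $i$, with repetitions, as $f_i(0),\dots,f_i(m-1)$. Define
$$U=1+u_0+\dots+u_n,\qquad\omega=s\delta_k/U,\qquad\Xi_i'=\{2sj+\omega f_i(j)/\delta_i:0\le j<m\}.$$
Each perturbation lies in $[0,s)$, so Lemma 6 applies to the $\Xi_i'$. It gives $G'$ encoding the set $Z'$ of all points
$$\sum_i2sj_i\delta_i+\omega\sum_if_i(j_i).$$
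The first sum lies in $Z$, and $\omega\,|\sum_if_i(j_i)-u_0|<s\delta_k$. By the separation of $Z$, such a point lies in $Z+\omega u_0$ exactly when $\sum_if_i(j_i)=u_0$.

Consider the chain $G'\big(y,G(y-\omega u_0,0)\big)$. By (9), its output is nonnegative and vanishes exactly on $Z'\cap(Z+\omega u_0)$. In a yes-instance, some $e^d$ is zero. In a no-instance, all $e^d$ are positive. By their bit length, they are then at least $2^{-P}$ for a fixed polynomial $P$ in the length of the chain.

Apply Lemma 4 with $\varepsilon=\beta2^{-P}/3$. Then $\eta^*\le\lambda+\varepsilon$ if and only if the answer is yes. The queue has length $N=2^{O(k)}$ and is built in time $2^{O(k)}$. An $N^{o(\log N)}$ algorithm would solve Subset Sum in time $2^{o(k^2)}=2^{o(n)}$, contradicting ETH. ∎

A quasi-polynomial algorithm for an NP-hard problem would also contradict ETH. Theorems 1 and 2 therefore have the following consequence.

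**Corollary 1.** *Under ETH, (P0) for birth-death MDPs has complexity $N^{\Theta(\log N)}$, and Algorithm 1 is optimal up to the constant in the exponent. The decision version is in NP but is neither in P nor NP-hard.*

**Remark 2.** These lower bounds concern exact optimization with binary data. By (1), solving $\mathcal M(y)$ on a grid of mesh $h$ over $[\underline r,\overline r]$ gives an additive error of at most $\beta h^2/4$.

Theorem 2 shows that long paths in the transition graph rule out polynomial time. The next lemma shows that they are the only obstruction.

**Lemma 7** (Short paths). *For each $L$ there is a constant $c_L$ such that $K\le(2SA)^{c_L}$ whenever the transition graph contains no path on $L$ vertices.*

*Proof.* Assume (2) and take a depth-first search tree. Its height is less than $L$, and every edge of the graph joins a vertex to an ancestor. Let $T_v$ be the subtree at $v$. Consider the equations
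$$h(i)=\min_a\Big\{c_y(i,a)-g+\sum_jp(j|i,a)h(j)\Big\},\qquad i\in T_v. \tag{10}$$
Their parameter $\theta_v$ consists of $y$, $g$, and the values of $h$ at the proper ancestors of $v$. We build a set $\Pi_v$ of policies on $T_v$ with this property: for each $\theta_v$ and each solution of (10), some member of $\Pi_v$ attains all the minima.

Let $u$ be a child of $v$. Every policy leaves $T_u$ almost surely. Let $V^d(i)$ be the expected total of $c_y-g$ from state $i$ until that time, plus the value of $h$ at the exit state. It is affine in $\theta_u$. For such a terminating problem, (10) on $T_u$ has the unique solution $\min_dV^d$. Moreover, $V^d$ equals this solution exactly when $d$ attains all the minima (Bertsekas and Tsitsiklis, 1991). Consequently, any member of $\Pi_u$ that minimizes $\sum_iV^d(i)$ attains all the minima.

All children of $v$ share one parameter $(\theta_v,h(v))$, of dimension at most $L+2$. The first minimizing member of each $\Pi_u$ is determined by the signs of $M\le\sum_u|\Pi_u|^2$ affine functions of this parameter. These functions have at most $(2M+1)^{L+2}$ sign patterns. Let $\Pi_v$ consist of the resulting combinations, each extended by every action at $v$. This set has the required property, and
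$$|\Pi_v|\le A\Big(1+2\sum_u|\Pi_u|^2\Big)^{L+2}.$$
The recursion has depth less than $L$, so $|\Pi_v|\le(2SA)^{c_L}$.

At the root, (10) is the average-cost optimality equation. For each $y$ it has a solution $(g,h)$, and a policy attaining its minima is optimal (Puterman, 1994, Section 8.4). The set built at the root is therefore sufficient. ∎

**Theorem 3.** *Assume ETH, and let $\mathcal G$ be a class of graphs closed under taking subgraphs. Problem (P0), restricted to MDPs with transition graph in $\mathcal G$, is solvable in polynomial time if and only if some path does not belong to $\mathcal G$. In that case Algorithm 1 runs in polynomial time.*

*Proof.* If the path on $L$ vertices is not in $\mathcal G$, no member of $\mathcal G$ contains it, and Lemmas 7 and 1 apply. Otherwise the class includes all controlled queues, and Theorem 2 applies. ∎

Finally, we show that the quasi-polynomial bound is lost when a second phase is added. With two registers, the recursive copies of Lemma 6 are no longer needed.

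**Theorem 4.** *The decision version of (P0) is NP-complete for two-phase MDPs with two actions.*

*Proof.* Put $\delta_i=10^{-i}$ for $0\le i<n$, and $\delta_n=0$. Given $b_i\in[5\cdot10^{-i},6\cdot10^{-i}]$ and an input $w$, define $v_{0,\pm}=w+(y\mp\delta_0)^2$. For $1\le i\le n$ define
$$v_{i,\pm}=\min_{\xi\in\{0,b_i\}}\Big\{\frac{\delta_{i-1}+x}{2\delta_{i-1}}v_{i-1,+}+\frac{\delta_{i-1}-x}{2\delta_{i-1}}v_{i-1,-}-(\delta_{i-1}^2-x^2)\Big\},\qquad x=\xi\pm\delta_i .$$
The two weights are positive and sum to one.

Fix branches $\xi_{i,\pm}$, and read the weights as transition probabilities of a walk started at $(n,+)$. Let $Y_i=\pm\delta_i$ record its position at level $i$, and let $\xi_i$ be the branch used there. Given that position, $Y_{i-1}$ has mean $x=Y_i+\xi_i$ and variance $\delta_{i-1}^2-x^2$. The law of total variance gives
$$v_{n,+}=w+(y-\mathbb EY_0)^2+\sum_{i=1}^{n-1}\big[\operatorname{Var}(Y_i+\xi_i)-\operatorname{Var}(Y_i)\big].$$
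The $i$th bracket is a positive multiple of $(2\delta_i+\xi_{i,+}-\xi_{i,-})^2-(2\delta_i)^2$. It is zero if $\xi_{i,+}=\xi_{i,-}$. Otherwise it is positive, because $b_i>4\delta_i$. After minimizing over branches, $v_{n,+}-w$ is thus nonnegative and vanishes exactly at the subset sums of $b_1,\dots,b_n$.

Given a Subset Sum instance, put $\omega=10^{-n}/(1+u_0+\dots+u_n)$. Run the construction with $w=0$ and $b_i=5\cdot10^{-i}$, at the argument $y-\omega u_0$. Feed its output as $w$ into a second copy with $b_i=5\cdot10^{-i}+\omega u_i$, at the argument $y$. Since $\delta_n=0$, the two last lines of each copy coincide, so either serves as its output.

Subset sums of the numbers $5\cdot10^{-i}$ are multiples of $10^{-n}$, and the terms in $\omega$ total less than $10^{-n}$. So the final output is nonnegative, and it has a zero exactly in a yes-instance.

The program has $2n+2$ levels of two lines, and each line reads only the preceding level. Lemma 4 therefore produces a two-phase MDP in polynomial time. The threshold is chosen as in Theorem 2. ∎

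## 4 Numerical Example

Take $\Xi=\{0,\frac12\}$, $x=y$ and $w=0$ in (7). Lemma 4 turns this chain into a queue with eight states. States 1, 3, 5 and 7 have rewards $-1$, $2$, $-2$ and $1$. The even states have large rewards and are left quickly. The actions in states 2, 4 and 6 correspond to $\xi_1$, $\xi_2$ and $\xi_3$. Formula (8) gives the following exact limits as $\varepsilon\to0$.

| $(\xi_1,\xi_2,\xi_3)$ | limit of $\mu^d$ | limit of $(\eta^d-\lambda)/\beta$ |
|---|---|---|
| $(0,0,0)$ | $0$ | $0$ |
| $(\frac12,0,0)$ | $1/11$ | $9/242$ |
| $(0,0,\frac12)$ | $1/5$ | $3/50$ |
| $(0,\frac12,0)$ | $1/4$ | $1/16$ |
| $(\frac12,0,\frac12)$ | $2/7$ | $3/49$ |
| $(0,\frac12,\frac12)$ | $1/3$ | $1/18$ |
| $(\frac12,\frac12,0)$ | $3/7$ | $3/98$ |
| $(\frac12,\frac12,\frac12)$ | $1/2$ | $0$ |

The variance forces three separate states to choose the same digit, and the mean then equals that digit. Lemma 6 replaces each of the four odd states by a copy of a queue of this kind. Every such step multiplies the number of states by about four and the number of limiting optimal means by $m$.

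## 5 Discussion and Conclusion

Under ETH, global mean-variance optimization of a birth-death MDP takes time $N^{\Theta(\log N)}$, and searching over the pseudo mean is an optimal method up to the constant in the exponent. The same search is polynomial on every subgraph-closed class of transition graphs on which any algorithm is polynomial.

Several questions remain. For general trees, our bounds are $N^{\Omega(\log N)}$ and $N^{O(\log^2N)}$. We have not located the exact boundary between quasi-polynomial time and NP-hardness, and chains with jumps of size at most two are a natural next case. Our hard queues also have irregular rewards and service probabilities. It would be useful to know whether monotonicity or convexity assumptions on these data make the number of critical points polynomial.
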